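# ON THE LIMITS OF THE BOOTSTRAP FOR STATIONARY SEQUENCES SATISFYING THE CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

We prove that no procedure estimates the limit law of the empirical process, or of the sample mean, consistently in probability for all stationary ergodic sequences that satisfy Donsker's theorem. This applies to subsampling and to the blockwise bootstrap with any data-driven block length. If the central limit theorem holds jointly at two proportional sample sizes and the variances converge, one data-driven block length makes the bootstrap of the mean consistent in probability for all such ergodic sequences. Almost sure consistency, however, is impossible even under the invariance principle. The main step is the construction of a stationary nonergodic sequence whose partial sums are exactly $N(0,n)$, although with positive probability it is an i.i.d. sequence of smaller variance.

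*AMS subject classifications.* Primary 62G09, 60G10; secondary 60F05, 60F17, 62M10.

*Key words and phrases.* Bootstrap, empirical process, ergodic sequences, long-run variance, universal estimation, quasi-helix.

## 0. Introduction.

For independent observations, Efron's (1979) bootstrap needs nothing beyond the limit theorem that it is meant to approximate. Giné and Zinn (1990) showed, under measurability conditions, that an empirical process can be bootstrapped in probability exactly when it satisfies the central limit theorem (CLT). For stationary observations one resamples blocks, following Künsch (1989) and Liu and Singh (1992). It is natural to ask whether the CLT is again enough.

There is some evidence that it is. Extending work of Naik-Nimbalkar and Rajarshi (1994) and Bühlmann (1994), Peligrad (1998) proved almost sure convergence of the bootstrapped empirical process under conditions weaker than those then known for the empirical process itself. She showed that the bootstrapped mean can be asymptotically normal when the sample mean is not. She also observed, after her Theorem 2.1, that mixing is unnecessary if the block length is chosen well. For every bounded stationary ergodic sequence with $\operatorname{var}(S_n)/n\to\sigma^2>0$, there are block lengths $l_n(\omega)$ along which the bootstrap distribution converges almost surely to $N(0,\sigma^2)$.

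This observation does not say how to find such block lengths from the data. Under strong mixing no mixing rate is needed for convergence in probability. This was proved by Radulović (1996) for the bootstrap of the mean and by Politis and Romano (1994) for subsampling; see also Tewes, Politis and Nordman (2019). Peligrad and Shao (1994) estimated $\sigma$ for mixing and associated sequences satisfying the CLT. All these results add a dependence condition to the limit theorem.

We show that some such addition is unavoidable, whatever method is used. For every procedure there is a stationary ergodic sequence, with uniform marginals and satisfying Donsker's theorem, for which the procedure is inconsistent in probability (Theorem 2.2 and Corollary 2.1). The same holds for the mean of real sequences that satisfy the CLT and have absolutely summable covariances. In particular, the block lengths in Peligrad's observation cannot be supplied by a single rule that sees only the data.

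We also locate the boundary. Joint convergence at two proportional sample sizes is enough to estimate the limit law in probability (Theorem 2.3). For almost sure consistency, even the invariance principle is not enough (Theorem 2.4).

Earlier negative results on estimating $\sigma$ let the model change with the sample size. Pötscher (2002) studied uniform risk, and Müller (2007) considered sequences of contaminated models with a common functional limit. Here one fixed stationary sequence defeats the procedure. We obtain it by a diagonal argument of the kind used by Adams and Nobel (1998) for density estimation. In Theorem 2.4 we use independent, slowly switching components with nonsummable probabilities, as Yao (2026) did to separate weak from strong testability.

The difficulty lies in preserving the CLT. To mislead an estimator, one would like the sequence to spend long periods in a regime of smaller variance. But a nontrivial scale mixture of normal laws is not normal. The other regimes must cancel the resulting error exactly, and at all time scales at once. Theorem 2.1 shows that this can be done. It is related to the weak Brownian motions of Föllmer, Wu and Yor (2000), which share prescribed marginals with Brownian motion. We prescribe fewer marginals, but we require a component with a different variance. The proof uses the quasi-helices of Kahane (1981), with a better rate of approximation.

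## 1. Notations.

For a sequence $x=(x_i)_{i\in Z}$, put $S_n(x)=x_1+\dots+x_n$. For the observed stationary sequence $X$ we write $S_n=S_n(X)$, $\bar X_n=S_n/n$ and $\mu=EX_0$. When $0\le X_0\le1$ has distribution function $F$, we set

$$F_n(t)=\frac1n\sum_{i=1}^nI(X_i\le t),\qquad B_n(t)=\sqrt n\,(F_n(t)-F(t)).$$

The space $D[0,1]$ carries the Skorohod topology, and $\varrho$ denotes the Prokhorov distance. The *invariance principle* is the convergence in $D[0,1]$ of $n^{-1/2}(S_{[nt]}-[nt]\mu)$ to $\sigma W(t)$, where $W$ is Brownian motion.

We use the circular form of the blockwise bootstrap [Politis and Romano (1992)]. Given $l\le n$, let $k=[n/l]$. Extend the sample periodically and draw $k$ blocks of length $l$, with independent starting points uniform on $\{1,\dots,n\}$. Let $\bar X^*_{n,l}$ be the mean of the $kl$ resampled values. We denote by $Q_{n,l}$ the conditional law of $\sqrt{kl}\,(\bar X^*_{n,l}-\bar X_n)$ given the sample, and by $V_{n,l}$ its variance.

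A *statistic* is a measurable function of $(X_1,\dots,X_n)$. A sequence is a *Bernoulli factor* if $X_i=f((\omega_{i+u})_{u\in Z})$ for a measurable $f$ and an i.i.d. sequence $\omega$. Such a sequence is stationary and ergodic.

**DEFINITION 1.1.** The class $\mathscr D$ consists of the Bernoulli factors $X$ with the following properties:

- $X_0$ is uniform on $[0,1]$;
- $B_n$ converges in distribution to a centered continuous Gaussian process $B$, and $\sigma^2=\operatorname{var}\int_0^1B(t)\,dt>0$;
- $\sup_{n,t}E|B_n(t)|^p<\infty$ for every $p\ge1$.

**DEFINITION 1.2.** The class $\mathscr S$ consists of the centered real Bernoulli factors $X$ with the following properties:

- the covariances are absolutely summable, and $\sigma^2=\sum_{i\in Z}\operatorname{cov}(X_0,X_i)>0$;
- $S_n/\sqrt n$ converges in distribution to $N(0,\sigma^2)$;
- $\sup_nE|S_n/\sqrt n|^p<\infty$ for every $p\ge1$.

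For $X\in\mathscr D$ we have $\sqrt n(\bar X_n-\mu)=-\int_0^1B_n(t)\,dt$. Thus in both classes $\sqrt n(\bar X_n-\mu)$ converges to $N(0,\sigma^2)$, together with all its moments.

Throughout, $g$ is a standard normal variable and $\gamma_s$ is the law on $R^Z$ of an i.i.d. $N(0,s^2)$ sequence. The letter $C$ denotes absolute constants that may change from line to line.

Section 2 states the results and Section 3 collects four lemmas. The theorems are proved in Sections 4 and 5.

## 2. Results.

The first theorem says that the laws of all the partial sums of a stationary sequence do not determine the variance seen along a trajectory.

**THEOREM 2.1.** *For every $0<s<1$ there are a number $0<c(s)<1$ and a stationary probability measure $\Pi_s$ on $R^Z$ with the following property. If $Z$ has law*

$$c(s)\gamma_s+(1-c(s))\Pi_s, \tag{2.1}$$

*then $S_n(Z)$ has law $N(0,n)$ for every $n\ge1$. The numbers can be chosen so that $c(s)\to1$ as $s\uparrow1$.*

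Comparison of the densities of $Z_1$ at the origin shows that necessarily $c(s)\le s$. Comparison of the tails shows that no such statement holds for $s>1$.

Our main result turns this nonergodic example into an obstruction for ergodic sequences.

**THEOREM 2.2.** *Let $\mathscr C$ be either $\mathscr D$ or $\mathscr S$, and let $K>1$ and $0<s<r<1$. Assume that $\hat\sigma_n$ are statistics such that*

$$P(\hat\sigma_n>K\sigma)\to0\quad\text{for every }X\in\mathscr C. \tag{2.2}$$

*Then there is an $X\in\mathscr C$ for which*

$$\limsup_{n\to\infty}P(\hat\sigma_n\le Kr\sigma)\ge c(s). \tag{2.3}$$

**COROLLARY 2.1.** *Let $\mathscr C$ be either $\mathscr D$ or $\mathscr S$.*

(i) *For no $K>1$ are there statistics with $P(\sigma/K\le\hat\sigma_n\le K\sigma)\to1$ for every $X\in\mathscr C$.*

(ii) *There are no statistics $\hat Q_n$, with values in the probability measures on $R$, such that for every $X\in\mathscr C$*

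$$\varrho\big(\hat Q_n,\mathscr L(\sqrt n(\bar X_n-\mu))\big)\to0\quad\text{in probability.}$$

(iii) *There are no statistics $\hat Q_n$, with values in the probability measures on $D[0,1]$, such that $\varrho(\hat Q_n,\mathscr L(B_n))\to0$ in probability for every $X\in\mathscr D$.*

Part (i) is Theorem 2.2 with $r<K^{-2}$. In (ii), the upper quartile of $\hat Q_n$, divided by that of $g$, would estimate $\sigma$ consistently. Part (iii) reduces to (ii) through the continuous map $x\mapsto-\int_0^1x(t)\,dt$.

**REMARK 2.1.** The error need not be rare. Suppose that (2.2) holds for every $K>1$. Given $\delta>0$, choose $s$ with $c(s)>1-\delta$, then $r\in(s,1)$, then $K<1/r$. For some $X\in\mathscr C$, the statistic underestimates $\sigma$ by a fixed factor, with probability greater than $1-\delta$, at infinitely many sample sizes.

**REMARK 2.2.** The sequence in Theorem 2.2 depends on the procedure, and no mixing coefficient is controlled. The results concern the unconditional sampling distribution, which is the usual target of the bootstrap. They do not exclude confidence intervals whose normalized length remains random in the limit.

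We next show that little has to be added to the CLT. Let $T(n)$ stand for either $\sqrt n(\bar X_n-\mu)$ or $B_n$. Let $T$ be its centered Gaussian limit, assumed continuous in the second case, and let $T'$ be an independent copy of $T$. Consider the condition

$$\big(T([nt]),T(n)\big)\to_{\mathscr D}\big(T,\ \sqrt t\,T+\sqrt{1-t}\,T'\big)\quad\text{for every }0<t<1. \tag{2.4}$$

For the mean, (2.4) asks for the two-dimensional distributions in the invariance principle, whereas the CLT gives the one-dimensional ones.

Put $J=[\tfrac12\log_2n]$. Let $\hat Q_n$ be the empirical distribution of the $J$ values

$$2^{j/2}(\bar X_{2^j}-\bar X_n)\quad\text{or, respectively,}\quad2^{j/2}(F_{2^j}-F_n),\qquad1\le j\le J.$$

In the case of the mean, let $\tilde\sigma_n$ be the lower median of their absolute values, divided by the median of $|g|$. This is a variant of the logarithmic averages of Peligrad and Shao (1994). Define

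$$\Delta_{n,l}(v)=|V_{n,l}-v^2|+\varrho\big(Q_{n,l},N(0,v^2)\big),$$

and let $\hat l_n$ be the smallest minimizer of $\Delta_{n,l}(\tilde\sigma_n)$ over $1\le l\le\sqrt n$.

**THEOREM 2.3.** (i) *If $X$ is stationary and satisfies (2.4), for the mean or for the empirical process, then $\varrho(\hat Q_n,\mathscr L(T))\to0$ in probability.*

(ii) *Assume that $X$ is stationary and ergodic, that $EX_0^2<\infty$ and that $\operatorname{var}(S_n)/n\to\sigma^2>0$. Assume also that (2.4) holds for the mean, with $T$ of law $N(0,\sigma^2)$. Then*

$$V_{n,\hat l_n}\to\sigma^2\quad\text{and}\quad\varrho\big(Q_{n,\hat l_n},N(0,\sigma^2)\big)\to0\quad\text{in probability.}$$

Convergence in probability cannot be replaced here by almost sure convergence, for this or any other procedure.

**THEOREM 2.4.** *Assume that $\hat\sigma_n\to\sigma$ in probability for every $X\in\mathscr D$ that satisfies the invariance principle. Then, for every $\delta>0$, there is such an $X$ for which*

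$$\liminf_{n\to\infty}\hat\sigma_n\le\delta\sigma\quad\text{a.s.}$$

## 3. Preliminary results.

In Hilbert space, the curve $t\mapsto I_{[0,t]}$ has increments of length exactly $\sqrt{t-u}$. Kahane (1981) approximated this property in $R^d$ with relative error $O(1/d)$; see also Talagrand (1992). That rate just fails to suffice in Section 4.1, so we begin with a better one. The vectors used below are the standard mutually unbiased bases of prime dimension [Wootters and Fields (1989)].

**LEMMA 3.1.** *For every sufficiently large prime $q$ there is a continuous map $h:R\to R^d$, with $d=4q\lceil6\log_2q\rceil$, such that*

$$1\le\frac{|h(t)-h(u)|}{\sqrt{t-u}}\le1+Cq^{-3/2}\quad\text{for all }u<t. \tag{3.1}$$

**PROOF.** Write $i\in Z$ as $i=bq+v$ with $0\le v<q$. Identify $R^{4q}$ with $\mathbb C^q\oplus\mathbb C^q$. Let $w_i$ be the unit vector

$$q^{-1/2}\Big(\exp\big(2\pi\sqrt{-1}\,(by^2+vy)/q\big)\Big)_{0\le y<q},$$

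placed in the first summand if $b$ is even and in the second if $b$ is odd.

Distinct vectors are orthogonal if $b=b'$ or if $b-b'$ is odd. If $q$ does not divide $b-b'$, the modulus of the quadratic Gauss sum gives $|\langle w_i,w_{i'}\rangle|\le q^{-1/2}$. In the remaining case $|b-b'|\ge2q$. Hence

$$\langle w_i,w_{i'}\rangle=0\ \text{ if }0<|i-i'|\le q,\qquad|\langle w_i,w_{i'}\rangle|\le q^{-1/2}\ \text{ if }0<|i-i'|\le q^2. \tag{3.2}$$

Let $m=\lceil6\log_2q\rceil$ and view $R^d$ as a sum of $m$ copies of $R^{4q}$. For $k,i\in Z$, let $w_{ki}$ be $w_i$ placed in the copy numbered $k$ modulo $m$. Let $\psi_{ki}$ be the normalized Haar function of the interval $[i2^k,(i+1)2^k)$. These functions form an orthonormal basis of $L^2(R)$. Define

$$h(t)=\sum_{k,i}w_{ki}\int_0^t\psi_{ki}.$$

Fix $u<t$, and put $\lambda=t-u$, $x=\log_2\lambda$ and $a_{ki}=\int_u^t\psi_{ki}$. For each $k$, the coefficient $a_{ki}$ vanishes unless the corresponding interval contains $u$ or $t$. Moreover,

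$$|a_{ki}|\le\min(2^{k/2},\lambda2^{-k/2})=\sqrt\lambda\,2^{-|k-x|/2}.$$

So the series for $h$ converges absolutely. By Parseval's identity,

$$|h(t)-h(u)|^2-\lambda=\sum_{(k,i)\ne(k',i')}a_{ki}a_{k'i'}\langle w_{ki},w_{k'i'}\rangle. \tag{3.3}$$

A term with $k\ne k'$ vanishes unless $|k-k'|\ge m$, in which case $|k-x|+|k'-x|\ge m$. These terms contribute at most

$$4\lambda\,2^{-m/4}\Big(\sum_k2^{-|k-x|/4}\Big)^2\le C\lambda q^{-3/2}.$$

For $k=k'$ there is at most one relevant pair $i<i'$, and it satisfies $i'-i-1\le2^{x-k}$. By (3.2), its inner product vanishes unless $2^{x-k}\ge q$, and has modulus at most $q^{-1/2}$ unless $2^{x-k}\ge q^2$. These terms contribute at most

$$2\lambda\Big(q^{-1/2}\sum_{k:\,2^{x-k}\ge q}2^{k-x}+\sum_{k:\,2^{x-k}\ge q^2}2^{k-x}\Big)\le8\lambda q^{-3/2}.$$

Thus (3.3) has modulus at most $C\lambda q^{-3/2}$. Multiplying $h$ by a constant gives (3.1), which also implies continuity. □

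Averaging over translations and dilations makes the error in (3.1) identically distributed.

**LEMMA 3.2.** *Let $h:R\to R^d$ satisfy $1\le|h(t)-h(u)|/\sqrt{t-u}\le\kappa$ for all $u<t$. Then there are a stationary $R^d$-valued sequence $H$ and a random variable $R\in[1,\kappa]$ such that $|S_n(H)|/\sqrt n$ has the law of $R$ for every $n\ge1$.*

**PROOF.** Let $\log a$ be uniform on $[0,N]$, and let $b$ be independent of $a$ and uniform on $[0,e^{2N}]$. Put

$$H_i^N=a^{-1/2}\big(h(b+ai)-h(b+a(i-1))\big).$$

These vectors are bounded by $\kappa$, so $H^N$ has a limit $H$ in distribution along a subsequence.

Shifting $H^N$ replaces $(a,b)$ by $(a,b+a)$. This changes its law by at most $e^{-N}$ in total variation, so $H$ is stationary. With $\varphi(a,b)=a^{-1/2}|h(b+a)-h(b)|$, we have $|S_n(H^N)|/\sqrt n=\varphi(na,b)$. The laws of $(na,b)$ and $(a,b)$ differ by at most $(\log n)/N$. Take $R=|H_1|$. □

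The next lemma assigns different sequences to different ranges of time scales. Call a Bernoulli factor $Z$ *regular* if

$$\|S_n(Z)\|_p\le\|g\|_p\sqrt n\quad\text{for all }n\ge1,\ p\ge1.$$

For $k\ge0$, define

$$(A_kz)_i=2^{-k}\sum_{0\le u<2^k}z_{i+u},\qquad D_k=A_k-A_{k+1},$$

and put $k(n)=[\log_2n]$. We write $|\cdot|_1$ and $|\cdot|_2$ for the norms of $\ell^1$ and $\ell^2$.

**LEMMA 3.3.** *Let $Z^0,Z^1,\dots$ be independent regular sequences. Let the vectors $a_k=(a_{jk})_{j\ge0}$, $k\ge0$, satisfy $|a_k|_1\le2$ and $|a_{k+1}-a_k|_1\to0$. Then*

$$Y=\sum_{k\ge0}\sum_{j\ge0}a_{jk}D_kZ^j$$

*is a centered Bernoulli factor. For all $n\ge1$, $p\ge1$ and $k'\ge0$,*

$$\|S_n(Y)\|_p\le C\|g\|_p\sqrt n,\qquad\sum_{k\ge k'}\sum_j\|a_{jk}(D_kZ^j)_0\|_1\le C2^{-k'/2}. \tag{3.4}$$

*For every $0<t\le1$,*

$$n^{-1/2}\Big\|S_{[nt]}(Y)-\sum_ja_{j,k(n)}S_{[nt]}(Z^j)\Big\|_2\to0. \tag{3.5}$$

**PROOF.** Let $Z$ be regular and $L=2^k$. The variable $LS_n(A_kZ)$ is a sum of $n$ block sums of length $L$. The variable $S_n(Z-A_kZ)$ is an average of differences of two block sums of length less than $L$. Therefore

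$$\|S_n(A_kZ)\|_p\le\|g\|_p\,n/\sqrt L,\qquad\|S_n(Z-A_kZ)\|_p\le2\|g\|_p\sqrt L.$$

Using the first bound when $L\ge n$ and the second when $L<n$, we get

$$\|S_n(D_kZ)\|_p\le5\|g\|_p\sqrt n\,2^{-|k-\log_2n|/2}. \tag{3.6}$$

The first bound also shows that $\sum_kD_kZ=Z$ coordinatewise in $L^p$.

Summing (3.6) gives the almost sure and $L^p$ convergence of the series for $Y$, and gives (3.4). The first bound in (3.4) forces $EY_0=0$. Finally, the left side of (3.5) is at most

$$C\sum_k|a_k-a_{k(n)}|_1\,2^{-|k-\log_2[nt]|/2}.$$

The difference $k(n)-\log_2[nt]$ stays bounded. After the substitution $k=k(n)+u$, the sum tends to zero by dominated convergence. □

The last lemma passes from partial sums to empirical processes.

**LEMMA 3.4.** *Let $Y$ be a Bernoulli factor such that $\|S_n(Y)\|_p\le b\|g\|_p\sqrt n$ for all $n$ and $p$, and $S_n(Y)/\sqrt n\to_{\mathscr D}N(0,v^2)$. There is a fixed map $\Psi$, using an independent auxiliary i.i.d. sequence, such that $X=\Psi(Y)$ has the following properties.*

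(i) *$X\in\mathscr D$, and $v^2/16\le\sigma^2\le1/12+v^2/16$.*

(ii) *If the finite-dimensional distributions of $S_{[nt]}(Y)/\sqrt n$ converge to those of $vW(t)$, then $X$ satisfies the invariance principle.*

(iii) *Let $Y'$ satisfy the same moment bound, and construct $X'=\Psi(Y')$ with the same auxiliary sequence. Let $E$ be an event such that $(Y,Y',I_E)$ is independent of the auxiliary sequence. Then, for all $n,m\ge1$,*

$$P(E,\ X_i\ne X_i'\text{ for some }1\le i\le n)\le C_b\,n\Big(\frac1m+m\max_{|u|\le n+m}\|I_E(Y_u-Y_u')\|_1\Big), \tag{3.7}$$

*where $C_b$ depends only on $b$.*

**PROOF.** We first make $Y$ bounded by adding a coboundary. Define $\Sigma_0=0$ and $\Sigma_i-\Sigma_{i-1}=Y_i$ for $i\in Z$. Put

$$G_i=\sup_{u\in Z}(\Sigma_{i+u}-\Sigma_i-|u|)\ge0,\qquad\eta_i=Y_i+G_i-G_{i-1}.$$

Since $(x-|u|)^+\le x^6/|u|^5$ for $u\ne0$,

$$\|(\Sigma_{i+u}-\Sigma_i-|u|)^+\|_p\le(b\|g\|_{6p})^6u^{-2}. \tag{3.8}$$

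Thus $G$ is stationary and has all moments. The function $i\mapsto\Sigma_i+G_i=\sup_u(\Sigma_u-|u-i|)$ is 1-Lipschitz, so $|\eta_i|\le1$. Also $E\eta_0=0$, and

$$S_n(\eta)=S_n(Y)+G_n-G_0. \tag{3.9}$$

Let $\zeta_i,\zeta_i'$ be independent uniform variables, independent of $Y$. Set $X_i=\zeta_i'/2$ if $\zeta_i\le(1+\eta_i)/2$, and $X_i=(1+\zeta_i')/2$ otherwise. This defines $\Psi$, and $X$ is a Bernoulli factor.

(i) Given $\eta$, the $X_i$ are independent, with distribution functions $t+\eta_i\Lambda(t)$, where $\Lambda(t)=\min(t,1-t)$. Hence $X_0$ is uniform, and

$$B_n(t)=\tilde B_n(t)+\Lambda(t)S_n(\eta)/\sqrt n, \tag{3.10}$$

where $\tilde B_n$ is the conditionally centered empirical process.

By the ergodic theorem, the conditional covariance of $\tilde B_n$ converges almost surely to

$$\min(t,u)-tu-E\eta_0^2\,\Lambda(t)\Lambda(u).$$

This is the covariance of a continuous Gaussian process $\tilde B$. Lindeberg's theorem gives the conditional convergence of the finite-dimensional distributions. The conditional densities are at most 2. Expanding the product and using conditional independence therefore gives, for $t_1\le t_2\le t_3$,

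$$E\big[(\tilde B_n(t_2)-\tilde B_n(t_1))^2(\tilde B_n(t_3)-\tilde B_n(t_2))^2\mid\eta\big]\le24(t_2-t_1)(t_3-t_2).$$

By Theorem 15.6 of Billingsley (1968), the conditional law of $\tilde B_n$ converges almost surely to the law of $\tilde B$.

This limit is not random. So (3.9) and (3.10) give $B_n\to_{\mathscr D}\tilde B+vg\Lambda$, with $g$ independent of $\tilde B$. The moment condition in Definition 1.1 follows from (3.9), (3.10) and Hoeffding's inequality applied conditionally. Since $\int_0^1\Lambda=1/4$,

$$\sigma^2=\frac1{12}-\frac{E\eta_0^2}{16}+\frac{v^2}{16}>0.$$

As $0\le E\eta_0^2\le1$, this proves (i).

(ii) We have $E(X_i\mid\eta)=1/2-\eta_i/4$. Thus $S_n(X)-n/2$ is the sum of $-S_n(\eta)/4$ and of $n$ bounded, conditionally independent, centered variables. The average of their conditional variances converges almost surely to $1/12-E\eta_0^2/16$. Lindeberg's theorem and (3.9) give the finite-dimensional convergence, as in (i). Tightness follows from stationarity and the bound $E(S_n(X)-n/2)^4=O(n^2)$, which is contained in (i).

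(iii) Let $G_i^{(m)}$ be the supremum defining $G_i$, restricted to $|u|\le m$. By (3.8), $E(G_i-G_i^{(m)})\le C_b/m$, and the same holds for $Y'$. Furthermore,

$$|G_i^{(m)}-G_i'^{(m)}|\le\sum_{|u-i|\le m}|Y_u-Y_u'|.$$

Given $(Y,Y',I_E)$, the probability that $X_i\ne X_i'$ is $|\eta_i-\eta_i'|/2$. Summing over $1\le i\le n$ gives (3.7). □

## 4. Proofs of Theorems 2.1 and 2.2.

**4.1. *Proof of Theorem* 2.1.** Let $\mathscr K$ be the set of finite nonnegative measures $\pi$ on $R$ with the following property: there is a finite stationary measure on $R^Z$ whose image under $z\mapsto S_n(z)/\sqrt n$ is $\pi$ for every $n\ge1$.

The set $\mathscr K$ is a convex cone. It is also weakly closed. Indeed, if $\pi_j\to\pi$, the corresponding measures on $R^Z$ have bounded masses and tight one-dimensional marginals. Any subsequential limit of them is stationary and has the required images.

Write $\pi\preceq\pi'$ if $\pi'-\pi\in\mathscr K$. This relation is transitive, and it is preserved by positive multiples and by weak limits. For a positive random variable $V$, let $\mathscr N(V)$ be the law of $Vg$, with $g$ independent of $V$. The theorem asserts that

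$$c(s)\,\mathscr N(s)\preceq\mathscr N(1). \tag{4.1}$$

*A comparison in finite dimension.* Let $H$, $R$ and $d$ be as in Lemma 3.2. Let $(U,U')$ be a pair of positive random variables, independent of $R$, such that $U\le U'\le\lambda U$ for a constant $\lambda$. We claim that

$$\mathscr N(UR)\preceq\lambda^d\,\mathscr N(U'R). \tag{4.2}$$

For $0<u\le u'\le\lambda u$, the density of $N(0,u^2I_d)$ is at most $\lambda^d$ times that of $N(0,u'^2I_d)$. Hence

$$\nu=E\big[\lambda^dN(0,U'^2I_d)-N(0,U^2I_d)\big]$$

is a nonnegative measure on $R^d$. Consider the image of $\nu\otimes\mathscr L(H)$ under the map $(x,H)\mapsto z=(\langle x,H_i\rangle)_{i\in Z}$. It is stationary, and

$$S_n(z)/\sqrt n=\langle x,S_n(H)/\sqrt n\rangle.$$

By rotation invariance and Lemma 3.2, the image measure of this variable is $\lambda^d\mathscr N(U'R)-\mathscr N(UR)$ for every $n$. This proves (4.2).

*Removing the factor $R$.* The relation (4.2) is (4.1) with an unwanted factor $R$ on both sides. We remove that factor by using a more accurate curve, whose own factor is removed by a still more accurate one, and so on.

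For all $m\ge m_*$, with $m_*$ large, choose a prime between $2^m$ and $2^{m+1}$. Lemmas 3.1 and 3.2 provide dimensions $d_m$ and variables $R_m\in[1,\kappa_m]$ with

$$d_m\le Cm2^m,\qquad\sum_{i\ge m}\log\kappa_i\le C_12^{-3m/2}.$$

Here $C_1$ is a fixed absolute constant. Take the $R_m$ independent. Let $m_0$ be the least integer $m\ge m_*$ with $C_12^{-3m/2}\le\log(1/s)$. Then

$$\kappa=\prod_{m\ge m_0}\kappa_m\le\frac1s,\qquad L=\prod_{m\ge m_0}\kappa_m^{d_{m+1}}\le\exp\Big(C\sum_{m\ge m_0}m2^{-m/2}\Big)<\infty. \tag{4.3}$$

The finiteness of $L$ is where the rate in Lemma 3.1 is needed.

Put $V_m=\prod_{i\ge m}R_i$, so that $V_m\to1$ uniformly. Let $b>0$ be a constant. Apply (4.2) with $R=R_{m+1}$ and $\lambda=\kappa_m$ to each of the pairs

$$(bV_{m+2},\ bR_mV_{m+2})\qquad\text{and}\qquad(bR_mV_{m+2},\ b\kappa_mV_{m+2}).$$

We obtain

$$\mathscr N(bV_{m+1})\preceq\kappa_m^{d_{m+1}}\mathscr N(bV_m),\qquad\mathscr N(bV_m)\preceq\kappa_m^{d_{m+1}}\mathscr N(b\kappa_mV_{m+1}).$$

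Iterate each relation over $m\ge m_0$ and pass to the weak limit. With $V=V_{m_0}$, this gives

$$\mathscr N(b)\preceq L\,\mathscr N(bV),\qquad\mathscr N(bV)\preceq L\,\mathscr N(b\kappa). \tag{4.4}$$

By (4.3), $s\le1/\kappa\le1$. Applying (4.2) once more, with $R=R_{m_0}$ and $\lambda=1/s$, we get

$$\mathscr N(sV)\preceq s^{-d_{m_0}}\mathscr N(V/\kappa).$$

Combining this with (4.4) yields

$$\mathscr N(s)\preceq L\,\mathscr N(sV)\preceq Ls^{-d_{m_0}}\mathscr N(V/\kappa)\preceq L^2s^{-d_{m_0}}\mathscr N(1).$$

This is (4.1) with $c(s)=L^{-2}s^{d_{m_0}}$. The stationary measure corresponding to $\mathscr N(1)-c(s)\mathscr N(s)$ has mass $1-c(s)$, and we let $\Pi_s$ be its normalization.

As $s\uparrow1$ we have $m_0\to\infty$, so $L\to1$ by (4.3). By the minimality of $m_0$, we then have $\log(1/s)\le C2^{-3m_0/2}$. Hence $d_{m_0}\log(1/s)\to0$, and $c(s)\to1$. □

**4.2. *Proof of Theorem* 2.2.** Put $c=c(s)$ and $M^2=2/(r^2-s^2)$. We treat $\mathscr D$ in Steps 1–4 and $\mathscr S$ in Step 5.

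*Step 1. Ergodic versions of* (2.1). Let $\xi^0,\xi^1,\dots$ be independent sequences of i.i.d. standard normal variables, and let $Z^0=\xi^0$. For each $j\ge1$ we define $Z^j$ in terms of a parameter $0<\varepsilon_j<1$, using fresh independent randomness.

Declare each integer a cut point, independently, with probability $\varepsilon_j$. Attach to each integer $u$, again independently, a variable $\beta_u\in\{0,1\}$ with mean $c$ and a sequence $W^u$ of law $\Pi_s$. Let $\tau(i)$ be the last cut point not exceeding $i$, and put

$$Z_i^j=\begin{cases}s\xi_i^j,&\beta_{\tau(i)}=1,\\[2pt]W^{\tau(i)}_{i-\tau(i)},&\beta_{\tau(i)}=0.\end{cases} \tag{4.5}$$

This is a Bernoulli factor. Given the cut points, the pieces between them are independent segments of a sequence of law (2.1). By Theorem 2.1, $S_n(Z^j)$ is then a sum of independent centered normal variables with total variance $n$. So $S_n(Z^j)$ has law $N(0,n)$, and $Z^j$ is regular.

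For an integer $N_j$, let $E_j$ be the event that $[-N_j,N_j]$ contains no cut point and $\beta_{\tau(0)}=1$. Then

$$P(E_j)=c(1-\varepsilon_j)^{2N_j+1},\qquad Z_i^j=s\xi_i^j\ \text{ on }E_j\text{ for }|i|\le N_j. \tag{4.6}$$

*Step 2. The sequence $X$.* Let $0=k_1<k_2<\cdots$ be integers with $k_{j+1}>k_j+j^2$, and let $e_0,e_1,\dots$ be the unit vectors of $\ell^2$. Define

$$a_{k_j+i}=\cos\Big(\frac{\pi i}{2j^2}\Big)e_{j-1}+\sin\Big(\frac{\pi i}{2j^2}\Big)e_j\quad(0\le i\le j^2),$$

and $a_k=e_j$ for $k_j+j^2\le k\le k_{j+1}$. These vectors satisfy the assumptions of Lemma 3.3. In addition,

$$|a_k|_2=1,\qquad\sum_k|a_{k+1}-a_k|_2^2<\infty. \tag{4.7}$$

Put

$$Y=M\sum_{k,j}a_{jk}D_kZ^j,\qquad X=\Psi(Y).$$

The variable $\sum_ja_{j,k(n)}S_n(Z^j)$ has law exactly $N(0,n)$. By (3.5), $S_n(Y)/\sqrt n\to_{\mathscr D}N(0,M^2)$. Lemma 3.4 shows that $X\in\mathscr D$ and $\sigma^2\ge M^2/16$, whatever the parameters $k_j$ and $\varepsilon_j$ are.

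*Step 3. The comparison sequences.* Define $Y^{(j)}$ by the formula for $Y$ with two changes: replace $Z^j$ by $s\xi^j$, and replace $a_k$ by $e_j$ for all $k\ge k_j+j^2$. Let $X^{(j)}=\Psi(Y^{(j)})$, with the same auxiliary sequence as $X$. Its law depends only on $k_1,\dots,k_j$ and $\varepsilon_1,\dots,\varepsilon_{j-1}$.

By (3.5), $S_n(Y^{(j)})/\sqrt n\to_{\mathscr D}N(0,s^2M^2)$. Hence $X^{(j)}\in\mathscr D$, and its limiting variance satisfies

$$\sigma_j^2\le\frac1{12}+\frac{s^2M^2}{16}\le\frac{r^2M^2}{16}\le r^2\sigma^2. \tag{4.8}$$

By (3.4), $Y$ and all the $Y^{(j)}$ satisfy the moment bound of Lemma 3.4 with the same $b=CM$.

*Step 4. Choice of the parameters.* Suppose that $k_1,\dots,k_j$ and $\varepsilon_1,\dots,\varepsilon_{j-1}$ have been chosen, so that the law of $X^{(j)}$ is determined. By (2.2), there is an $n_j\ge j$ such that

$$P\big(\hat\sigma_{n_j}(X^{(j)})>K\sigma_j\big)\le2^{-j}. \tag{4.9}$$

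Choose $m_j$ with $C_bn_j/m_j\le2^{-j-1}$. For a value of $k_{j+1}$ still to be fixed, put $N_j=n_j+m_j+2^{k_{j+1}}$.

Let $|u|\le n_j+m_j$. By (4.6), the terms with $k<k_{j+1}$ in the series for $Y_u$ and $Y_u^{(j)}$ coincide on $E_j$. The other terms are controlled by (3.4). Thus, regardless of all later choices,

$$\max_{|u|\le n_j+m_j}\|I_{E_j}(Y_u-Y_u^{(j)})\|_1\le CM2^{-k_{j+1}/2}. \tag{4.10}$$

By (3.7), we may fix $k_{j+1}$ so large that

$$P\big(E_j,\ X_i\ne X_i^{(j)}\text{ for some }1\le i\le n_j\big)\le2^{-j}. \tag{4.11}$$

Finally, choose $\varepsilon_j$ so small that $(1-\varepsilon_j)^{2N_j+1}\ge1-2^{-j}$. This completes the induction.

From (4.6), (4.8), (4.9) and (4.11),

$$P\big(\hat\sigma_{n_j}(X)\le Kr\sigma\big)\ge c(1-2^{-j})-2^{1-j}.$$

This proves (2.3) for $\mathscr D$.

*Step 5. The class $\mathscr S$.* Let $\xi$ be a further independent i.i.d. standard normal sequence. We now use $X=Y+\xi$ and $X^{(j)}=Y^{(j)}+\xi$. They satisfy the CLT and the moment condition of Definition 1.2. Their limiting variances are $\sigma^2=1+M^2$ and $\sigma_j^2=1+s^2M^2\le r^2\sigma^2$.

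We check that the covariances are summable. Each $Z^j$ is uncorrelated with variance 1, because $\operatorname{var}S_n(Z^j)=n$ for all $n$. Since $\sum_{k\ge k'}D_k=A_{k'}$, the sequence $Y^{(j)}$ is a finite sum of independent finite moving averages of uncorrelated sequences. It therefore has only finitely many nonzero covariances.

For $Y$, write $(D_kz)_i=\sum_uf_k(u)z_{i+u}$, and put $\theta_{kk'}(i)=\sum_uf_k(u)f_{k'}(u-i)$. The kernel $f_k$ has sum 0, $\ell^1$ norm 1, support $[0,2^{k+1})$ and total variation $2^{1-k}$. Using the zero sum of the shorter kernel and the variation of the longer one, we get

$$\sum_i|\theta_{kk'}(i)|\le4\cdot2^{-|k-k'|}.$$

We also have $\sum_{k,k'}\theta_{kk'}(i)=I(i=0)$ and $\langle a_k,a_{k'}\rangle=1-\frac12|a_k-a_{k'}|_2^2$. Hence

$$\operatorname{cov}(Y_0,Y_i)=M^2I(i=0)-\frac{M^2}2\sum_{k,k'}|a_k-a_{k'}|_2^2\,\theta_{kk'}(i).$$

By the Cauchy–Schwarz inequality,

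$$\sum_k|a_{k+m}-a_k|_2^2\le m^2\sum_k|a_{k+1}-a_k|_2^2.$$

So the covariances of $Y$ are absolutely summable, by (4.7). Thus $X$ and all the $X^{(j)}$ belong to $\mathscr S$.

Carry out the induction of Step 4, with $m_j=1$, as far as (4.10). Given $(Y,Y^{(j)},I_{E_j})$, the first $n_j$ coordinates of $X$ and of $X^{(j)}$ are normal vectors with identity covariance. The total variation distance between their laws is at most $\sum_{i=1}^{n_j}|Y_i-Y_i^{(j)}|$. By (4.9) and (4.10),

$$P\big(\hat\sigma_{n_j}(X)\le Kr\sigma\big)\ge P(E_j)-2^{-j}-CMn_j2^{-k_{j+1}/2}.$$

Choose $k_{j+1}$ so that the last term is at most $2^{-j}$, and then choose $\varepsilon_j$ as before. This proves (2.3) for $\mathscr S$. □

## 5. Proofs of Theorems 2.3 and 2.4.

**5.1. *Proof of Theorem* 2.3.** (i) Let $f$ be bounded and Lipschitz, and put $f_j=f(T(2^j))$. By (2.4), $Ef_j\to Ef(T)$. For each $k\ge0$, as $j\to\infty$,

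$$\operatorname{cov}(f_j,f_{j+k})\to c_k=\operatorname{cov}\Big(f(T),\,f\big(2^{-k/2}T+(1-2^{-k})^{1/2}T'\big)\Big).$$

By dominated convergence, $c_k\to0$ as $k\to\infty$. For fixed $m$,

$$\lim_{j\to\infty}E\Big(\frac1m\sum_{i=1}^mf_{j+i}-Ef(T)\Big)^2=\frac1{m^2}\sum_{i,i'=1}^mc_{|i-i'|},$$

and the right side tends to zero as $m\to\infty$. Divide $\{1,\dots,J\}$ into groups of $m$ consecutive integers and a remainder. Minkowski's inequality then shows that $J^{-1}\sum_{j\le J}f_j\to Ef(T)$ in $L^2$.

The $j$th value defining $\hat Q_n$ is $T(2^j)-(2^j/n)^{1/2}T(n)$. It differs from $T(2^j)$ by at most $n^{-1/4}\|T(n)\|$, where the norm is the absolute value or the supremum norm. This bound tends to zero in probability. Hence $\int f\,d\hat Q_n\to Ef(T)$ in probability. On a separable metric space, countably many such $f$ determine weak convergence, and (i) follows.

(ii) By (i), $\tilde\sigma_n\to\sigma$ in probability. Consequently,

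$$\sup_l|\Delta_{n,l}(\tilde\sigma_n)-\Delta_{n,l}(\sigma)|\to0\quad\text{in probability.} \tag{5.1}$$

Fix $l$ and put $v_l^2=\operatorname{var}(S_l)/l$. Since $EX_0^2<\infty$, we have $\max_{i\le n}|X_i|=o(\sqrt n)$ almost surely. The blocks that wrap around the end of the sample are therefore negligible, and the ergodic theorem gives $V_{n,l}\to v_l^2$ almost surely.

The measure $Q_{n,l}$ is the law of a sum of independent centered variables, each bounded by $2l\max_{i\le n}|X_i|/\sqrt{kl}\to0$. By Lindeberg's theorem, $Q_{n,l}$ converges almost surely to $N(0,v_l^2)$. Since $v_l\to\sigma$ as $l\to\infty$,

$$\min_{l\le\sqrt n}\Delta_{n,l}(\sigma)\to0\quad\text{a.s.}$$

Together with (5.1) and the definition of $\hat l_n$, this gives $\Delta_{n,\hat l_n}(\sigma)\to0$ in probability. □

**5.2. *Proof of Theorem* 2.4.** We may assume $\delta<1$. Take $K=2$, $r=\delta/2$ and $s=\delta/4$. We repeat Steps 1–4 of Section 4.2 with a simpler choice of the $Z^j$. For the $j$th sequence, let the $\beta_u$ have mean $1/j$, and replace (4.5) by

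$$Z_i^j=\big(1-(1-s)\beta_{\tau(i)}\big)\xi_i^j.$$

Conditioning on the cut points and the $\beta_u$ shows that $Z^j$ is regular and that

$$\|S_n(Z^j)-S_n(\xi^j)\|_2^2\le n/j.$$

The vector $a_{k(n)}$ has at most two nonzero coordinates, and their indices tend to infinity with $n$. So (3.5) gives, for $0<t\le1$,

$$n^{-1/2}\Big\|S_{[nt]}(Y)-M\,S_{[nt]}\Big(\sum_ja_{j,k(n)}\xi^j\Big)\Big\|_2\to0.$$

For each $n$, the sequence $\sum_ja_{j,k(n)}\xi^j$ is i.i.d. standard normal. By Lemma 3.4, $X=\Psi(Y)$ belongs to $\mathscr D$ and satisfies the invariance principle. The same is true of each $X^{(j)}$, because (3.5) approximates the partial sums of $Y^{(j)}$ by those of $sM\xi^j$.

The hypothesis on $\hat\sigma_n$ therefore applies to each $X^{(j)}$. The induction of Step 4 yields (4.8), (4.9) and (4.11), now with

$$P(E_j)\ge(1-2^{-j})/j.$$

The events $E_j$ are independent and their probabilities have infinite sum. So almost surely infinitely many of them occur. By the first Borel–Cantelli lemma, almost surely only finitely many of the events in (4.9) and (4.11) occur. Hence, almost surely, for infinitely many $j$,

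$$\hat\sigma_{n_j}(X)=\hat\sigma_{n_j}(X^{(j)})\le2\sigma_j\le\delta\sigma.\qquad\square$$
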